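\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}
\title{Control Sets over Local Fields and\\ Open Subgroups of Parabolic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a connected reductive group over a non-archimedean local field of any characteristic, and $S\subset G$ any semigroup with non-empty interior. We attach to $S$ an open subgroup $R(S)$ of a parabolic subgroup, unique up to conjugacy, and determine which subgroups occur. On every flag manifold, the orbits of $R(S)$, ordered by closure, parametrize the persistent control sets: those whose set of transitivity is non-empty and is not moved off itself by any element of $S$. These include all invariant control sets. When the interior of $S$ contains a regular hyperbolic element, the parametrization on the maximal flag manifold reduces to the one by $W(S)\backslash W$ stated by Firer and Miranda. We also describe every effective control set of the maximal flag manifold, persistent or not, through one orbit of an open subgroup of a Levi subgroup. Examples show that the statement of Firer and Miranda fails in its original generality, and that there can be infinitely many non-persistent control sets.
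\end{abstract}

\tableofcontents

\section{Semigroups and Control Sets}

This paper describes how a semigroup with non-empty interior in a reductive group over a non-archimedean local field acts on the flag manifolds of the group. The method is to follow the dynamics of a single well chosen element of the semigroup. We first fix the language.

Let $X$ be a compact homogeneous space of a locally compact, second countable group $G$. Let $S\subset G$ be a semigroup whose interior $\Sigma$ is non-empty. Then $S\Sigma\cup\Sigma S\subset\Sigma$, and the sets $\Sigma x$ and $\Sigma^{-1}x$ are open for every $x\in X$.

\begin{definition}
A \textbf{control set} is a set $D\subset X$ with non-empty interior which is maximal for the property that $D\subset\cl(Sx)$ for all $x\in D$. Its \textbf{set of transitivity} is $D_0=\{x\in D:x\in\Sigma x\}$, and $D$ is \textbf{effective} if $D_0\neq\emptyset$. We write $D\le D'$ if $SD$ meets $D'$, and call the maximal control sets \textbf{invariant}. We call $D$ \textbf{persistent} if
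\[
sD_0\cap D_0\neq\emptyset\qquad\text{for every }s\in S.
\]
\end{definition}

Apart from persistence, these notions and the following facts are standard \cite{ST}.

\begin{proposition}\label{basic}
\begin{enumerate}
\item If $y\in\Sigma y$ and $y\in\cl(Sx)$, then $y\in\Sigma x$.
\item The sets of transitivity of the effective control sets are the non-empty sets $\Sigma x\cap\Sigma^{-1}x$. For effective $D,D'$ we have $D\le D'$ if and only if $D'_0\subset\Sigma D_0$. If $s,t\in S$ and $x,stx\in D_0$, then $tx\in D_0$.
\item Invariant control sets exist, and every control set lies below one. They are the effective control sets with $SD_0\subset D_0$. In particular they are persistent.
\item If $S$ is open, every control set is effective.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The neighbourhood $\Sigma^{-1}y$ of $y$ meets $Sx$.

(2) The relation $y\in\cl(Sx)$ is transitive, and the control sets are those classes of its symmetrization which have interior points. All three assertions now follow from (1).

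(3) For any $x$, the set $\cl(\Sigma x)$ contains a minimal non-empty closed $\Sigma$-invariant set $Y$. If $z\in\Sigma Y$ and $y\in Y$, the open set $\Sigma^{-1}z$ meets $Y=\cl(\Sigma y)$, so $z\in\Sigma y$. Hence $\Sigma Y$ is an $S$-invariant set of transitivity, and it lies in $\Sigma x$ by (1). Its control set is $Y=\cl(\Sigma Y)$, which is $S$-invariant and therefore maximal. The assertions follow.

(4) Take $y\in\operatorname{int}D$ and $x\in Sy\cap D$. The neighbourhood $S^{-1}x$ of $y$ meets $Sx$, so $x\in Sx$.
\end{proof}

For real semisimple groups the theory is due to San Martin and to San Martin and Tonelli \cite{SM1,ST}. The maximal flag manifold carries a unique invariant control set, and its effective control sets are indexed by $W(S)\backslash W$, where $W(S)$ is a special subgroup of the Weyl group $W$. Their order is the reversed Bruhat order \cite{SM2}. Patr\~ao and dos Santos \cite{PS} treated the real space $G/AN$ and obtained a product formula for the number of control sets.

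Firer and Miranda \cite{FM} state the same uniqueness and the same parametrization by $W(S)\backslash W$ over non-archimedean local fields of characteristic zero. They assume that $G$ is simply connected and almost simple, and that $S$ contains a hyperbolic isometry of the building. In that generality the statement is not correct. Such a semigroup may contain no regular hyperbolic element and may have many invariant control sets (Example \ref{ex1}). Even when it contains a regular element, it may have more than $|W|$ control sets (Example \ref{ex2}). The closest other work we know is that of Benoist and Quint \cite{BQ}, who prove finiteness results for stationary measures and minimal sets of Zariski dense semigroups on flag varieties over local fields. Minimal sets correspond to invariant control sets, and we do not claim their finiteness as new.

We prove the following for every semigroup with non-empty interior in a connected reductive group over a non-archimedean local field.

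\begin{itemize}
\item There are opposite parabolic subgroups $LU^{\pm}$ and an open subgroup $H\subset L$ such that $\Sigma\subset U^-HU^+$ and $\Sigma\cap LU^+$ generates the group $R(S)=HU^+$. With the choice made in Theorem \ref{structure}, this group is unique up to conjugacy. Proposition \ref{realize} lists the groups that occur.
\item On every flag manifold, and more generally on $G/F$ for every closed $F\supset AN$, the persistent control sets correspond to the finitely many orbits of $R(S)$. Their order is the reversed closure order. After $S$ is replaced by a suitable open ideal, no other control sets remain (Theorem \ref{main}).
\item If $\Sigma$ contains a regular hyperbolic element, the orbits on a flag manifold are those of the whole parabolic subgroup. This gives the valid form of the theorem of \cite{FM}, together with the Bruhat order (Theorem \ref{regular}).
\item Every effective control set in the maximal flag manifold is determined by one orbit of an open subgroup of a Levi subgroup (Theorem \ref{all}).
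\end{itemize}

The last result describes the non-persistent control sets one at a time, and we do not enumerate them. There can be infinitely many, already for an open semigroup of $SL_3$ (Example \ref{ex3}).

Section \ref{groups} collects what we need about algebraic groups. The theorems are proved in Section \ref{control}, without using any result of \cite{FM}. Section \ref{examples} contains the examples.

\section{Algebraic Groups over Local Fields}\label{groups}

Our references for this section are \cite[\S\S20--21]{Bo}, \cite[\S2.1]{CGP} and \cite[Chapter I]{Ma}.

Let $k$ be a non-archimedean local field with uniformizer $\varpi$ and residue field of order $q$. Let $G$ be the group of $k$-points of a connected reductive $k$-group. Algebraic subgroups are likewise denoted by their $k$-points. Fix a maximal split torus $A$, its centralizer $Z$, and a minimal parabolic subgroup $P=ZN$. Let $\Phi$ be the relative root system, $\Pi$ the simple roots, and $W$ the Weyl group, with representatives $n_w$. For $I\subset\Pi$ we have the special subgroup $W_I$, the parabolic subgroup $P_I\supset P$ and the \textbf{flag manifold} $G/P_I$. We put $\B=G/P$ and $x_0=P\in\B$.

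\subsection{Split elements}

Let $\fa=X_*(A)\otimes\Q$, and put $a_\lambda=\lambda(\varpi^{-1})$ for $\lambda\in X_*(A)$. There is a homomorphism $\nu:P\to\fa$, trivial on $N$, with $\nu(a_\lambda)=\lambda$ and with $Z\cap\ker\nu$ compact. An element is \textbf{elliptic} if it generates a relatively compact group. The elliptic elements of $P$ form $\ker\nu$. If $c$ is elliptic, then $c^{-n}\to1$ along a sequence $n\to+\infty$.

For $\lambda\in\fa$, let $L_\lambda$ be the Levi subgroup containing $Z$ whose roots vanish on $\lambda$. Let $U_\lambda^+$ and $U_\lambda^-$ be the unipotent groups whose roots are positive, respectively negative, on $\lambda$. We write $\kappa\preceq\lambda$ if every root positive on $\kappa$ is positive on $\lambda$. In that case $U_\kappa^\pm\subset U_\lambda^\pm$ and $L_\lambda\subset L_\kappa$.

A \textbf{split element} is a conjugate $h=\gamma a_\lambda\gamma^{-1}$. The groups $L_h=\gamma L_\lambda\gamma^{-1}$ and $U_h^\pm=\gamma U_\lambda^\pm\gamma^{-1}$ depend only on $h$, and $h$ is central in $L_h$. One may take $\lambda$ dominant, and then $\{\alpha\in\Pi:\alpha(\lambda)=0\}$ is the \textbf{type} of $h$. We use the following facts.

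\begin{description}
\item[G1.] Multiplication maps $U_h^-\times L_h\times U_h^+$ homeomorphically onto a dense open subset of $G$. As $n\to+\infty$, we have $h^nuh^{-n}\to1$ for $u\in U_h^-$ and $h^{-n}uh^n\to1$ for $u\in U_h^+$, uniformly on compact sets. If $n_w\in U_\lambda^-L_\lambda U_\lambda^+$, then $n_w\in L_\lambda$.
\item[G2.] For every $\lambda\in\fa$,
\[
P=(N\cap U_\lambda^-)(P\cap L_\lambda)(N\cap U_\lambda^+).
\]
\item[G3.] A split element $h\in P$ equals $ua_{\nu(h)}u^{-1}$ for some $u\in N$. If $h\in P\cap L_\lambda$, one can take $u\in N\cap L_\lambda$.
\item[G4.] Every $g\in G$ has a positive power $hc$ with $h$ split, $c$ elliptic, and both in the Zariski closure of $\langle g\rangle$. In particular $h$ and $c$ commute.
\end{description}

For G4, note that a power of $g$ is the product of a $k$-point of a torus $T$ in this Zariski closure and a commuting unipotent element. The latter is elliptic, and in positive characteristic it can be taken trivial. The split elements of $T$ have finite index in $T$ modulo its maximal compact subgroup.

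We call $h$ a \textbf{split part} of $g$. It is unique up to taking powers, and its type is the type of $g$. An element of empty type is \textbf{regular hyperbolic}. If a split part of such a $g$ is $\gamma a_\mu\gamma^{-1}$ with $\mu$ dominant, then $b(g,w)=\gamma n_wx_0$ is the \textbf{fixed point of type $w$} of $g$.

For a reductive group $M$, let $M^+$ be the normal subgroup generated by its root groups. We have $L_\lambda=L_\lambda^+Z$. We shall use the following theorem of Tits, in the form proved by Prasad.

\begin{theorem}[\cite{Pr}]\label{TP}
If $M$ is isotropic and almost $k$-simple, every proper open subgroup of $M^+$ is bounded.
\end{theorem}

\subsection{Fixed points}

Let $X=G/F$, where $F$ is a closed subgroup containing $AN$. This space is compact. We write $X^h$ for the set of fixed points of $h$.

\begin{lemma}\label{fixed}
Let $h=a_\lambda$. Then $X^h=\bigcup_wL_hn_wF/F$ and $X=U_h^-X^h=U_h^+X^h$. An open subgroup of $L_h$ has finitely many orbits in $X^h$.
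\end{lemma}

\begin{proof}
The Bruhat decomposition gives $G=\bigcup_wU_h^\pm L_hn_wN$ for either sign. Each $y\in L_hn_wF/F$ is fixed by $h$, and $h^nuy\to y$ for $u\in U_h^-$. So $uy$ is fixed only if $uy=y$. Finally, the stabilizer of $n_wF$ in $L_h$ contains the cocompact subgroup $A(L_h\cap n_wNn_w^{-1})$.
\end{proof}

For $x=\gamma x_0\in\B$, define $\nu_x:G_x\to\fa$ on the stabilizer of $x$ by $\nu_x(g)=\nu(\gamma^{-1}g\gamma)$. This does not depend on $\gamma$. If $y\in L_\lambda n_wx_0$, then $\nu_y(a_\lambda)=w^{-1}\lambda$.

\section{Semigroups and Control Theory}\label{control}

From now on $S\subset G$ is a semigroup with interior $\Sigma\ne\emptyset$. The first two lemmas remove elliptic and unipotent factors from elements of $\Sigma$.

\begin{lemma}\label{split}
If $hc\in\Sigma$, where $c$ is elliptic and commutes with $h$, then $h^n\in\Sigma$ for some $n\geq1$. In particular every element of $\Sigma$ has a split part in $\Sigma$.
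\end{lemma}

\begin{proof}
Put $g=hc$ and write $h^n=g^{n-1}(gc^{-n})$, with $n\ge2$ and $c^{-n}$ close to $1$.
\end{proof}

\begin{lemma}\label{transport}
Suppose that $h=\gamma a_\lambda\gamma^{-1}$ and $h'=\gamma'a_{\lambda'}\gamma'^{-1}$ lie in $\Sigma$, and that $\kappa\preceq\lambda$ and $\kappa\preceq\lambda'$. Let $s\in\Sigma\cup\{1\}$ satisfy $\gamma'^{-1}s\gamma\in U_\kappa^-\ell\,U_\kappa^+$ with $\ell\in L_\kappa$. Then
\[
\gamma'a_{\lambda'}^m\,\ell\,a_\lambda^m\gamma^{-1}\in\Sigma\qquad\text{for all large }m.
\]
\end{lemma}

\begin{proof}
For suitable $u'\in U_{h'}^-$ and $u\in U_h^+$ independent of $m$, this element equals
\[
h'^mu'suh^m=(h'^mu'h'^{1-m})\,(h'^{m-1}sh^{m-1})\,(h^{1-m}uh^m).
\]
The middle factor is in $\Sigma$, and the outer ones tend to $h'$ and $h$.
\end{proof}

For a split element $h\in\Sigma$ we define
\[
M_h=\{\ell\in L_h:h^n\ell\in\Sigma\text{ for some }n\ge0\},\qquad H_h=M_h\cap M_h^{-1}.
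\]
The set $M_h$ is an open submonoid of $L_h$, and $H_h$ is an open subgroup containing $h$. Every elliptic $c\in M_h$ lies in $H_h$, since $c^{-1}=c^{n-1}c^{-n}$ with $c^{-n}$ close to $1$. By Lemma \ref{transport},
\begin{equation}\label{middle}
\ell\in L_h,\quad U_h^-\ell\,U_h^+\cap\Sigma\neq\emptyset\quad\Longrightarrow\quad\ell\in M_h.
\end{equation}
For $y\in X^h$ and $u\in U_h^-$ we have
\begin{equation}\label{reach}
M_hy\subset\Sigma y,\qquad y\in\Sigma uy.
\end{equation}
The first relation holds because $\ell y=h^n\ell y$. The second follows from $h^nuy\to y$ and Proposition \ref{basic}(1).

\subsection{The cone of a control set}

In this subsection and the next, $D$ is an effective control set in $\B$. The cone defined below is modelled on the one used by San Martin and Tonelli \cite{ST}, and is related to Benoist's limit cone \cite{Be}. Its symmetry has a real counterpart for Morse spectra \cite{SS}. Here the cone may lie inside a wall, and this is the source of the new phenomena.

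For $x\in D_0$ put $\Gamma_x=\nu_x(\Sigma\cap G_x)$. Then $\Q_{>0}\Gamma_x$ is a convex cone in $\fa$, and its closure does not depend on $x$. Indeed, if $s,t\in\Sigma$, $sx=y$, $ty=x$ and $g\in\Sigma\cap G_y$, then
\[
\nu_x(tg^ns)=\nu_x(ts)+n\nu_y(g).
\]
Let $C=C(D)$ be the relative interior of this closure, and $E$ its linear span. By convexity, $C\subset\Q_{>0}\Gamma_x$. By Lemma \ref{split}, for all $x\in D_0$ and $\mu\in C$ there is a split $h\in\Sigma\cap G_x$ with $\nu_x(h)\in\Q_{>0}\mu$.

Conjugating $S$ does not change $C$. By G3, when $h\in\Sigma\cap G_x$ is split we may therefore assume that $x=x_0$ and $h=a_{\nu_x(h)}$.

\begin{lemma}\label{group}
Let $x\in D_0$, let $h\in\Sigma\cap G_x$ be split, and put $\lambda=\nu_x(h)$. Then $\nu_x(M_h\cap G_x)=\Gamma_x+\Z\lambda$. Moreover, $M_h\cap G_x$ is a group if and only if $\lambda\in C$.
\end{lemma}

\begin{proof}
Assume $x=x_0$ and $h=a_\lambda$. By G2 and \eqref{middle}, for each $s\in\Sigma\cap P$ there is $\ell\in M_h\cap P$ with $\nu(\ell)=\nu(s)$. This and the definition of $M_h$ give the formula.

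Suppose $\lambda\in C$ and $\mu\in\Gamma_x$. Then $m(n\lambda-\mu)\in\Gamma_x$ for some $m,n\ge1$, and
\[
-\mu=(m-1)\mu+m(n\lambda-\mu)-mn\lambda\in\Gamma_x+\Z\lambda.
\]
So $\Gamma_x+\Z\lambda$ is a group. Given $\ell\in M_h\cap P$, choose $\ell'\in M_h\cap P$ with $\nu(\ell'\ell)=0$. Then $\ell'\ell$ is elliptic, so $\ell^{-1}=(\ell'\ell)^{-1}\ell'\in M_h$.

Conversely, suppose that $M_h\cap P$ is a group, and take $\mu\in\Gamma_x\cap C$. Then $-\mu\in\Gamma_x+\Z\lambda$. Hence $n\lambda\in\mu+\Gamma_x\subset C$ for large $n$.
\end{proof}

\begin{lemma}\label{roots}
Suppose that $x_0\in D_0$, $\lambda\in C$ and $h=a_\lambda\in\Sigma$. For every $\mu\in E$ there is $m\ge1$ with $a_{m\mu}\in H_h$. Moreover, $H_h$ contains the root group of every root of $L_h$ that does not vanish on $E$.
\end{lemma}

\begin{proof}
Write $L=L_h$. By Lemma \ref{group}, some element of $H_h\cap P$ has a positive multiple of $\mu$ as its image under $\nu$. Since $H_h$ is open in $L$, it contains a split part $g$ of this element. By G3, $g=ua_{m\mu}u^{-1}$ with $u\in L$ and $m\geq 1$.

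The open subgroup $H_h$ contains $g$, so by G1 it contains the group $V$ generated by $U_g^+\cap L$ and $U_g^-\cap L$. The group $L\cap L_g$ normalizes $V$. The subgroup $V(L\cap L_g)$ contains a dense open subset of $L$, so it equals $L$. Thus $V$ is normal in $L$.

Write $u^{-1}=vc$ with $v\in V$ and $c\in L\cap L_g$. Then $a_{m\mu}=vgv^{-1}\in H_h$. Also $U_\mu^\pm\cap L=u^{-1}(U_g^\pm\cap L)u\subset V$. Varying $\mu$ gives the last assertion.
\end{proof}

Let $C^A$ be the set of $\mu\in\fa$ such that $a_{m\mu}\in\Sigma$ for some $m\ge1$. This is a convex cone. The next proposition says that one torus realizes the whole of $C$.

\begin{proposition}\label{torus}
If $x_0\in D_0$ and $C^A\cap C\ne\emptyset$, then $C$ is the relative interior of $C^A$.
\end{proposition}

\begin{proof}
Since $C^A\subset\Q_{>0}\Gamma_{x_0}$, it suffices to prove $C\subset C^A$. We do so in three steps.

(1) \emph{If $\lambda\in C^A\cap C$ and $\mu\in E$, then $\lambda+\varepsilon\mu\in C^A$ for all small rational $\varepsilon>0$.} Indeed, Lemma \ref{roots} gives $n\lambda+m\mu\in C^A$ for some $m,n\geq1$, and $C^A$ is convex.

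(2) \emph{If $\lambda\in C^A$, $\kappa\in C$ and $\kappa\preceq\lambda$, then $\kappa\in C^A$.} Replace $\lambda$ by a small positive multiple, so that $\mu=\kappa-\lambda$ lies in $C$ and $\kappa\preceq\mu$. After multiplying the three vectors by a common integer, we have $a_\lambda\in\Sigma$ and $ua_\mu u^{-1}\in\Sigma$ for some $u\in N$. By G2,
\[
u\in U_\kappa^-\ell\,U_\kappa^+,\qquad u^{-1}\in U_\kappa^-\ell'U_\kappa^+,\qquad\text{with }\ell,\ell'\in N\cap L_\kappa.
\]
Apply Lemma \ref{transport} twice with $s=1$. For large $m$, both $a_\lambda^m\ell a_\mu^mu^{-1}$ and $ua_\mu^m\ell'a_\lambda^m$ lie in $\Sigma$. Their product $a_\lambda^m\ell a_\mu^{2m}\ell'a_\lambda^m$ lies in $\Sigma\cap P\cap L_\kappa$, and its image under $\nu$ is $2m\kappa$. It is therefore $a_\kappa^{2m}$ times a commuting elliptic element. Lemma \ref{split} gives $\kappa\in C^A$.

(3) Join a point $\lambda_0\in C^A\cap C$ to any point of $C$ by a segment. Subdivide it at rational points $\lambda_0,\dots,\lambda_r$ so that every root has constant sign, possibly zero, on each open subsegment. If $\lambda_i\in C^A$, then by (1) some $\lambda'$ strictly between $\lambda_i$ and $\lambda_{i+1}$ lies in $C^A$. Since $\lambda_{i+1}\preceq\lambda'$, step (2) gives $\lambda_{i+1}\in C^A$.
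\end{proof}

Let $\Phi_0(D)$ be the set of roots that vanish on $C$, and $\Phi_1(D)$ the set of roots that take both signs on $C$. Since $C$ is open in $E$, every other root has a constant non-zero sign on $C$. Let $W(D)$ be the group generated by the reflections $s_\alpha$ with $\alpha\in\Phi_1(D)$.

\begin{proposition}\label{symmetry}
The group $W(D)$ preserves $C$, and $\Phi_0(D)$ is orthogonal to $\Phi_1(D)$. Under the hypotheses of Proposition \ref{torus}, $\Sigma$ contains a representative of $s_\alpha$ in the normalizer of $A$, for every $\alpha\in\Phi_1(D)$.
\end{proposition}

\begin{proof}
Conjugating $S$, we may assume those hypotheses. Let $\alpha\in\Phi_1(D)$ and choose $\lambda\in C$ with $\alpha(\lambda)=0$. By Proposition \ref{torus} we may scale $\lambda$ so that $h=a_\lambda\in\Sigma$. By Lemma \ref{roots}, $H_h$ contains the root groups of $\pm\alpha$, and hence a representative $n$ of $s_\alpha$. So $h^mn$ and $h^mn^{-1}$ lie in $\Sigma$ for some $m$, which proves the last assertion.

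If $a_\mu\in\Sigma$, then for all $j\ge1$,
\[
a_{2m\lambda+js_\alpha\mu}=(h^mn)\,a_\mu^j\,(h^mn^{-1})\in\Sigma.
\]
Letting $j\to\infty$ shows that $s_\alpha$ preserves $\cl C^A$, and therefore $C$ and $E$. As $\alpha$ does not vanish on $E$, it follows that $\alpha^\vee\in E$. So every root of $\Phi_0(D)$ vanishes on $\alpha^\vee$.
\end{proof}

\subsection{Control sets as orbits}

Averaging over $W(D)$ produces a $W(D)$-fixed vector in $C$. The roots vanishing on such a vector are exactly those of $\Phi_0(D)\cup\Phi_1(D)$.

\begin{definition}
An \textbf{anchor} of $D$ is a pair $(x,h)$ such that $x\in D_0$, $h\in\Sigma\cap G_x$ is split, and $\nu_x(h)$ is a $W(D)$-fixed vector of $C(D)$.
\end{definition}

By the preceding subsection, every $x\in D_0$ belongs to an anchor.

\begin{theorem}\label{all}
Let $D$ be an effective control set in $\B$, and $(x,h)$ an anchor of $D$.
\begin{enumerate}
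\item $D_0\cap\B^h=H_hx$.
\item If $(x',h')$ is another anchor of $D$, there is $s\in\Sigma$ with $sx=x'$ which conjugates $L_h,U_h^\pm,H_h$ onto $L_{h'},U_{h'}^\pm,H_{h'}$.
\item Normalize so that $x=x_0$ and $h\in A$. The roots of an isotropic almost $k$-simple factor $L_j$ of $L_h$ lie either all in $\Phi_1(D)$ or all in $\Phi_0(D)$. In the first case $L_j^+\subset H_h$. In the second, $H_h\cap L_j^+$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Assume $x=x_0$ and $h=a_\lambda$, and omit the index $h$. By \eqref{reach}, $Hx\subset D_0$.

Conversely, let $y\in D_0\cap Ln_wx_0$. Then $w^{-1}\lambda=\nu_y(h)\in\cl C$. A root positive on $\lambda$ is positive on all of $C$, hence non-negative on $w^{-1}\lambda$. So $\lambda$ and $w^{-1}\lambda$ lie in a common closed Weyl chamber, and they are equal. Thus $n_w\in L$, and $y=\ell_0x$ for some $\ell_0\in L$.

Take $s,t\in\Sigma$ with $sx=y$ and $ty=x$. By G2,
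\[
s\in U^-\ell_0(P\cap L)U^+,\qquad t\in U^-(P\cap L)\ell_0^{-1}U^+.
\]
By \eqref{middle} there are $\ell,\ell'\in M$ with $\ell x=y$ and $\ell'y=x$. Lemma \ref{group} gives $\ell'\ell\in H$. So $\ell^{-1}=(\ell'\ell)^{-1}\ell'\in M$, and $y\in Hx$.

(2) Write $x=\gamma x_0$, $h=\gamma a_\lambda\gamma^{-1}$, $x'=\gamma'x_0$ and $h'=\gamma'a_{\lambda'}\gamma'^{-1}$. Every root has the same sign on $\lambda$ and on $\lambda'$. Some element of $\Sigma$ maps $x$ to $x'$, and it lies in $\gamma'P\gamma^{-1}$. By G2 and Lemma \ref{transport}, and then by symmetry, there are
\[
s\in\Sigma\cap\gamma'(P\cap L_\lambda)\gamma^{-1},\qquad t\in\Sigma\cap\gamma(P\cap L_\lambda)\gamma'^{-1}.
\]
The element $s$ maps $x$ to $x'$ and conjugates $L_h,U_h^\pm$ as required.

By Lemma \ref{group}, $sh^nt\in H_{h'}$ for all $n\ge0$. If $\ell\in H_h$ and $n$ is large, then
\[
(s\ell s^{-1})(sh^nt)=s(\ell h^n)t\in\Sigma\cap L_{h'},
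\]
so $s\ell s^{-1}\in M_{h'}$. Hence $sH_hs^{-1}\subset H_{h'}$, and likewise $tH_{h'}t^{-1}\subset H_h$. Since $st\in H_{h'}$, these inclusions are equalities.

(3) The dichotomy follows from Proposition \ref{symmetry}, and the first case from Lemma \ref{roots}. Let $\alpha\in\Phi_0(D)$ be a root of $L_j$. The group $L_j^+$ is normal in $L_h$ and contains a representative $n$ of $s_\alpha$. So it contains $na_\mu n^{-1}a_\mu^{-1}=a_{s_\alpha\mu-\mu}$ for all $\mu\in X_*(A)$. If $L_j^+\subset H_h$, Lemma \ref{group} would give $\alpha^\vee\in E$, although $\alpha$ vanishes on $E$. Thus $H_h\cap L_j^+$ is a proper open subgroup of $L_j^+$, and Theorem \ref{TP} applies.
\end{proof}

\subsection{Subgroup $R(S)$}

Applied to an invariant control set, Theorem \ref{all} yields information on the whole semigroup. We call a split element $h\in\Sigma$ \textbf{principal} if
\[
\Sigma\subset U_h^-H_hU_h^+.
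\]
In that case $\Sigma\cap L_h\subset H_h$, so $M_h=H_h$.

\begin{theorem}\label{structure}
Principal elements exist. If $h$ is principal, then $(y,h)$ is an anchor of the control set containing $y$, for every $y\in\B^h$. The group
\[
R(S)=H_hU_h^+
\]
is open in the parabolic subgroup $L_hU_h^+$, and it is generated as a group by $\Sigma\cap L_hU_h^+$. Up to conjugacy, the quadruple $(U_h^-,L_h,U_h^+,H_h)$, and hence $R(S)$, depends only on $S$.
\end{theorem}

\begin{proof}
Let $D$ be an invariant control set in $\B$. Normalize an anchor to be $(x_0,h)$ with $h=a_\lambda$, and omit the index $h$.

Choose $w$ with $w^{-1}\lambda$ dominant. The set $U^-Ln_wx_0=U^-LU^+n_wx_0$ is dense in $\B$, so it meets the open set $\Sigma x_0\subset D_0$. By \eqref{reach} and invariance, $D_0$ meets $Ln_wx_0$. Theorem \ref{all}(1) now gives $w^{-1}\lambda=\lambda$. So $\lambda$ is dominant and $P=(P\cap L)U^+$.

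Let $s\in\Sigma$ and write $sx_0=uy$ with $u\in U^-$ and $y\in\B^h$. Again $y\in D_0$, so $y\in Hx_0$. Hence $s\in U^-\ell\,U^+$ with $\ell\in H(P\cap L)$. By \eqref{middle}, $\ell\in M$, so $\ell\in H(M\cap P)$. The last set is $H$, by Lemma \ref{group}. Thus $h$ is principal.

Now let $h$ be any principal element, let $y\in\B^h$, and let $D'$ be the control set containing $y$. Normalize so that $y=x_0$ and $h=a_\lambda$. Since $M_h=H_h$, Lemma \ref{group} gives $\lambda\in C(D')$. For $\alpha\in\Phi_1(D')$, Proposition \ref{symmetry} provides a representative of $s_\alpha$ in $\Sigma\subset U_h^-L_hU_h^+$. By G1 it lies in $L_h$, so $s_\alpha\lambda=\lambda$. Thus $(y,h)$ is an anchor.

By \eqref{reach}, every principal element has a fixed point in the invariant set $D_0$. So uniqueness follows from Theorem \ref{all}(2).

Finally, $\Sigma\cap L_hU_h^+\subset R(S)$ by G1. For $\ell\in H_h$, $u\in U_h^+$ and large $n$ we have
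\begin{equation}\label{absorb}
\ell uh^n=(\ell h^{n-1})(h^{1-n}uh^n)\in\Sigma.
\end{equation}
So $\Sigma\cap L_hU_h^+$ generates $R(S)$.
\end{proof}

For the rest of this section we conjugate $S$ so that $h=a_\lambda$ is principal with $\lambda$ dominant. We write $L,U^\pm,H,R$ for the associated groups and $\Theta$ for the type of $h$. Thus $R$ is open in $P_\Theta=LU^+$. We can now prove the main result.

\begin{theorem}\label{main}
Let $S\subset G$ be a semigroup with non-empty interior, and $X=G/F$ with $F$ a closed subgroup containing $AN$.
\begin{enumerate}
\item The group $R$ has finitely many orbits in $X$. For each orbit $O$ there is a unique control set $D(O)$ with $D(O)_0\cap X^h=O\cap X^h$, and this set is a single $H$-orbit. The map $O\mapsto D(O)$ is a bijection from $R\backslash G/F$ onto the set of persistent control sets.
\item $D(O)\le D(O')$ if and only if $O'\subset\cl O$. The invariant control sets correspond to the closed orbits.
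\item An effective control set $D$ is persistent if and only if $D_0$ contains a fixed point of a split element of $\Sigma$ whose type is contained in $\Theta$.
\item For large $n$, the sets of transitivity of the open ideal $J=\Sigma h^n\Sigma$ are exactly those of the persistent control sets of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
We proceed in four steps.

\emph{Step 1: the control sets that meet $X^h$.} By Lemma \ref{fixed}, every $R$-orbit meets $X^h$. If $y$ and $y'=u\ell y$ lie in $X^h$, with $u\in U^+$ and $\ell\in H$, then $y'=\lim h^{-n}y'=\ell y$. So each $R$-orbit meets $X^h$ in one $H$-orbit, and there are finitely many orbits.

We claim that, for $y,y'\in X^h$,
\begin{equation}\label{order}
y'\in\Sigma y\iff y'\in\cl(Ry).
\end{equation}
By \eqref{absorb}, $Ry\subset\Sigma y$. Together with Proposition \ref{basic}(1), this proves the implication from right to left. Conversely, let $y'\in\Sigma y$. Since $h$ is principal, $y'=ury$ with $u\in U^-$ and $r\in R$. Then $h^nry=h^nu^{-1}y'\to y'$, and $h^nr\in R$.

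Two orbits with the same closure $Y$ are equal. Indeed, $Y$ is a finite union of $\sigma$-compact orbits. By Baire's theorem one of them is open in $Y$, and it meets every dense orbit.

So \eqref{order} shows that $O\mapsto D(O)$ is a bijection onto the control sets whose set of transitivity meets $X^h$, and that it transforms the orders as stated in (2).

\emph{Step 2: these control sets are persistent.} Let $y\in D_0\cap X^h$ and $s\in S$. Write $hsh=u^-\ell u^+$ with $u^\pm\in U^\pm$ and $\ell\in H$, and put $z=(u^+)^{-1}y$. Then $z\in Ry\subset\Sigma y$. Also $hshz=u^-\ell y$, and $y\in\Sigma u^-\ell y$ by \eqref{reach}. So $z$ and $hshz$ lie in $D_0$. By Proposition \ref{basic}(2), so do $hz$ and $shz$.

\emph{Step 3: no other control set is persistent.} Let $V$ be the union of the open sets $D(O)_0$. It contains $X^h$, so every forward $h$-orbit enters $V$. By compactness, for large $n$ every segment $z,hz,\dots,h^nz$ meets $V$.

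Suppose that $z$ and $h^nz$ lie in a set of transitivity $D_0$. Then the whole segment lies in $D_0$, so $D_0$ meets $V$, and $D$ is one of the $D(O)$. This completes the proof of (1). The assertion on closed orbits follows from Proposition \ref{basic}(3).

The same argument proves (4). If $x=sh^ntx$ with $s,t\in\Sigma$, then $tx$ and $h^ntx$ lie in the set of transitivity containing $x$, so its control set is persistent. Conversely, if $x,x'\in D(O)_0$ and $y\in O\cap X^h$, then $x'\in\Sigma y=\Sigma h^ny\subset Jx$.

\emph{Step 4: proof of (3).} For necessity, use $h$ itself. For sufficiency, let $g=\gamma a_\mu\gamma^{-1}\in\Sigma$ with $\mu$ dominant of type contained in $\Theta$, so that $\lambda\preceq\mu$. The open sets $\gamma^{-1}\Sigma$ and $\Sigma\gamma$ meet $U^-LU^+$. Lemma \ref{transport} then gives
\[
s\in\Sigma\cap\gamma L,\qquad t\in\Sigma\cap L\gamma^{-1},
\]
and $ts\in\Sigma\cap L\subset H$.

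Let $x\in X^g$. By Lemma \ref{fixed}, $\gamma^{-1}x\in X^{a_\mu}\subset X^h$, so $tx\in X^h$. Moreover $x=s(ts)^{-1}tx\in\Sigma tx$, by \eqref{reach}. Therefore
\begin{equation}\label{same}
x\text{ lies in the same set of transitivity as a point of }L\gamma^{-1}x\subset X^h,
\end{equation}
and Step 2 applies.
\end{proof}

In a flag manifold, a point fixed by $g$ is fixed by the split parts of $g$. So if every element of $\Sigma$ has type contained in $\Theta$, then all effective control sets of all flag manifolds are persistent, and Theorem \ref{main} lists them all.

\begin{corollary}\label{count}
Let $c$ be the number of $H$-orbits in $L/(L\cap P)$. Then $S$ has exactly $c$ invariant control sets and exactly $c\,|W|/|W_\Theta|$ persistent control sets in $\B$.
\end{corollary}

\begin{proof}
The set $\B^h$ is the disjoint union of $|W_\Theta\backslash W|$ orbits of $L$, each isomorphic to $L/(L\cap P)$. This gives the second number.

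The $c$ orbits of $R$ in the compact set $Lx_0=P_\Theta/P$ are open in it, hence closed. Conversely, if $D$ is invariant, then $D_0$ meets the dense set $U^-Lx_0$. By \eqref{reach} it meets $Lx_0$.
\end{proof}

The next corollary is the non-archimedean counterpart of the transitivity theorem of \cite{ST}. It extends Theorem \ref{TP} to semigroups.

\begin{corollary}
Let $G$ be simply connected, isotropic and almost $k$-simple. Suppose that $S$ has non-empty interior, and that all its orbits are dense in some flag manifold $G/P_I$ with $I\neq\Pi$. Then either $S=G$ or $S$ is a compact open subgroup.
\end{corollary}

\begin{proof}
There is only one control set in $G/P_I$, so $R$ acts transitively. Its normal subgroup $U^+$ has a fixed point, and so acts trivially. Here $G=G^+$ and proper normal subgroups of $G$ are central \cite[Chapter I]{Ma}. Hence $U^+=1$ and $h=1$. Then $S=\Sigma=M_h=H$ is an open subgroup, and Theorem \ref{TP} applies.
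\end{proof}

\subsection{Subgroup $W(S)$}

We now specialize to the situation intended in \cite{FM}. Let $D_w$ be the control set in $\B$ containing $n_wx_0$. The control set $D_1$ is invariant. Put
\[
W(S)=\{w\in W:D_w=D_1\}.
\]

\begin{theorem}\label{regular}
The semigroup $\Sigma$ contains a regular hyperbolic element if and only if $L^+\subset H$. In that case the following hold.
\begin{enumerate}
\item The persistent control sets in $G/P_I$ are in bijection with $W_\Theta\backslash W/W_I$, and their order is the reversed Bruhat order. There is a unique invariant control set.
\item $W(S)=W_\Theta$, and $D_w=D_{w'}$ if and only if $w'w^{-1}\in W(S)$. The $D_w$ are all the persistent control sets in $\B$.
\item $(D_w)_0=\{b(g,w):g\in\Sigma\text{ regular hyperbolic}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{all}(3), $L^+\subset H$ if and only if $\Phi_0(D_1)=\emptyset$. If this holds, then $C(D_1)$ contains a regular vector, so $\Sigma$ contains a regular split element. Conversely, a regular split $g\in\Sigma$ has a fixed point $y\in(D_1)_0$, by \eqref{reach} and invariance. Then $\nu_y(g)$ is a regular vector in $\cl C(D_1)$, so $\Phi_0(D_1)=\emptyset$.

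Assume these conditions. Since $L=L^+Z$, the $L$-orbits in $(G/P_I)^h$ are $H$-orbits. So the orbits of $R$ in $G/P_I$ are those of $P_\Theta$. They are indexed by $W_\Theta\backslash W/W_I$, and their closures are described by the Bruhat order \cite[\S3]{BT}. Now (1) and (2) follow from Theorem \ref{main}.

If $g\in\Sigma$ is regular hyperbolic, then \eqref{same} puts $b(g,w)$ in the same set of transitivity as a point of $Ln_wx_0=Hn_wx_0$. This is one inclusion in (3).

For the other, note that $W(D_1)=W_\Theta$ preserves $C(D_1)$, and that the roots of $U^+$ are positive on this cone. As $C(D_1)$ contains a regular vector, it contains a regular dominant vector $\mu$. Both $(x_0,h)$ and $(n_wx_0,h)$ are anchors. Proposition \ref{torus}, applied to $S$ and to $n_w^{-1}Sn_w$, gives $C(D_w)=w^{-1}C(D_1)$. So every $x\in(D_w)_0$ is fixed by a split $g\in\Sigma$ with $\nu_x(g)\in\Q_{>0}w^{-1}\mu$. This means that $g$ is regular and $x=b(g,w)$.
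\end{proof}

\section{Examples}\label{examples}

We first show that Theorem \ref{structure} gives the only restriction on $R(S)$. The construction uses the positive elements of Bushnell and Kutzko \cite{BK}.

\begin{proposition}\label{realize}
Let $\lambda\in X_*(A)$, and let $H$ be an open subgroup of $L_\lambda$ containing $a_\lambda$. There is an open semigroup $S$ with $R(S)=HU_\lambda^+$.
\end{proposition}

\begin{proof}
There are arbitrarily small compact open subgroups with an Iwahori factorization $K=K^-K^0K^+$, where $K^\pm=K\cap U_\lambda^\pm$ and $K^0=K\cap L_\lambda$. Choose one with $K^0\subset H$, and put
\[
T=\{\ell\in H:\ell K^-\ell^{-1}\subset K^-,\ \ell^{-1}K^+\ell\subset K^+\},\qquad S=K^-TK^+.
\]
The monoid $T$ contains $K^0$, so $S$ is open. For $\ell,\ell'\in T$ we have
\[
\ell K^+K^-\ell'\subset\ell K^-K^0K^+\ell'\subset K^-\ell K^0\ell'K^+,
\]
so $S$ is a semigroup. By G1, each $\ell\in H$ satisfies $a_\lambda^n\ell\in T$ for large $n$. Thus a power $h$ of $a_\lambda$ lies in $S$ and has $M_h=H$. This $h$ is principal.
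\end{proof}

Below, $K_m$ denotes the principal congruence subgroup of level $m\ge1$.

\begin{example}\label{ex1}
Let $G=SL_3(k)$, $h=\operatorname{diag}(\varpi^{-1},\varpi^{-1},\varpi^2)$ and $S=\bigcup_{n\ge1}K_mh^nK_m$. The Iwahori factorization gives $K_mh^nK_m=K^-K^0h^nK^+$. As in the last proof, $S$ is an open semigroup. The hyperbolic isometry $h$ is principal, with $H=K^0\langle h\rangle$.

By Theorem \ref{regular}, $S$ contains no regular hyperbolic element. The $H$-orbits in $L/(L\cap P)=\mathbb P^1(k)$ are the residue classes modulo $\varpi^m$. By Corollary \ref{count}, there are $(q+1)q^{m-1}$ invariant control sets in $\B$, and three times as many persistent ones.
\end{example}

\begin{example}\label{ex2}
Let $G=SL_2(k)$, $h=\operatorname{diag}(\varpi^{-1},\varpi)$ and $S=\bigcup_{n\ge0}K_1h^nK_1$. This open semigroup contains the regular hyperbolic element $h$. The $K_1$-orbits in $\mathbb P^1(k)$ are the $q+1$ residue discs. Every disc other than that of $[0:1]$ is mapped by $h$ into the disc of $[1:0]$. So the discs are $q+1>|W|$ distinct control sets. Exactly two of them are persistent.
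\end{example}

\begin{example}\label{ex3}
We construct, by a ping-pong argument, an open semigroup of $SL_3(k)$ with infinitely many control sets in $\B$.

Let $S_0$ and $h$ be as in Example \ref{ex1}, with $m=1$. Let $B,B',Y\subset\mathbb P^2(k)$ be the residue classes of $[1:0:0]$, $[0:1:0]$ and $y=[1:0:1]$. Since $\varpi h$ reduces to $\operatorname{diag}(1,1,0)$, we have
\[
S_0(B\cup Y)\subset B,\qquad S_0B'\subset B'.
\]
The line $l=\{x_1+x_2=x_3\}$ contains $y$ and misses $B\cup B'$. For $i\ge1$ put $\xi_i=[1:\varpi^i:0]$ and
\[
O_i=\{[1:a:b]:|a-\varpi^i|<|\varpi^i|,\ |b|<|\varpi^i|\}.
\]
These open sets are pairwise disjoint. The line $l_i=\{x_2=\varpi^ix_1\}$ contains $\xi_i$ and misses the closure of $\bigcup_{j\ne i}O_j$.

Choose $d\in G$ sending the flag $(y,l)$ to $(e_3,\langle e_2,e_3\rangle)$, and $c_i\in G$ sending $(e_1,\langle e_1,e_2\rangle)$ to $(\xi_i,l_i)$. For $n_i$ large, the element $\gamma_i=c_i\operatorname{diag}(\varpi^{-1},1,\varpi)^{n_i}d$ satisfies
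\[
\gamma_i(B\cup B')\subset O_i,\qquad\gamma_i^{-1}O_j\subset Y\quad(j\ne i).
\]
Let $S$ be the open semigroup generated by all the $\gamma_iS_0\gamma_i^{-1}$. By these inclusions, the set $\gamma_iB'\cup\bigcup_j\gamma_jB$ is $S$-invariant for each $i$. It is disjoint from $\gamma_jB'$ for $j\neq i$.

The flag $z_i=\gamma_i(e_2,\langle e_1,e_2\rangle)$ is fixed by $\gamma_ih\gamma_i^{-1}\in S$, and its point lies in $\gamma_iB'$. Hence $z_j\notin Sz_i$ for $j\ne i$, and the $z_i$ lie in pairwise distinct effective control sets. By Theorem \ref{main}, all but finitely many of these are non-persistent.
\end{example}

\begin{thebibliography}{CGP}
\bibitem[Be]{Be} Y. Benoist, Propri\'et\'es asymptotiques des groupes lin\'eaires, Geom. Funct. Anal. 7 (1997), 1--47.
\bibitem[BQ]{BQ} Y. Benoist and J.-F. Quint, Random walks on projective spaces, Compos. Math. 150 (2014), 1579--1606.
\bibitem[Bo]{Bo} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.
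\bibitem[BT]{BT} A. Borel and J. Tits, Compl\'ements \`a l'article ``Groupes r\'eductifs'', Publ. Math. IH\'ES 41 (1972), 253--276.
\bibitem[BK]{BK} C. Bushnell and P. Kutzko, Smooth representations of reductive $p$-adic groups: structure theory via types, Proc. London Math. Soc. 77 (1998), 582--634.
\bibitem[CGP]{CGP} B. Conrad, O. Gabber and G. Prasad, \emph{Pseudo-reductive Groups}, 2nd ed., Cambridge University Press, 2015.
\bibitem[FM]{FM} M. Firer and D. Miranda, Semigroups over local fields, arXiv:math/0703250.
\bibitem[Ma]{Ma} G. Margulis, \emph{Discrete Subgroups of Semisimple Lie Groups}, Springer, 1991.
\bibitem[PS]{PS} M. Patr\~ao and L. dos Santos, Control sets on maximal compact subgroups, arXiv:2305.07674.
\bibitem[Pr]{Pr} G. Prasad, Elementary proof of a theorem of Bruhat--Tits--Rousseau and of a theorem of Tits, Bull. Soc. Math. France 110 (1982), 197--202.
\bibitem[SM1]{SM1} L. San Martin, Invariant control sets on flag manifolds, Math. Control Signals Systems 6 (1993), 41--61.
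\bibitem[SM2]{SM2} L. San Martin, Order and domains of attraction of control sets in flag manifolds, J. Lie Theory 8 (1998), 335--350.
\bibitem[SS]{SS} L. San Martin and L. Seco, Morse and Lyapunov spectra and dynamics on flag bundles, arXiv:0709.3278.
\bibitem[ST]{ST} L. San Martin and P. Tonelli, Semigroup actions on homogeneous spaces, Semigroup Forum 50 (1995), 59--88.
\end{thebibliography}

\end{document}
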